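\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}

\title{Optimal Output Feedback Learning Control for\\ Noise-Free Discrete-Time Linear Systems of Unknown Order}
\author{Claude}
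\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider output feedback linear quadratic regulation (LQR) of a discrete-time plant whose matrices and order are both unknown. The measurements are exact, and the plant is stabilizable and detectable through the cost. Established learning methods size the controller from the plant order and collect data until a rank condition holds. We give one randomized controller that needs no bound on the order, no assumption on the data, and no initial stabilizing gain. For a plant with $n$ states, $m$ inputs and observability index $\ell$, it almost surely stops probing within $n+(m+1)\ell$ steps. From then on it is a fixed, internally stabilizing dynamic output feedback whose input equals that of the optimal state feedback. We also prove two converse results, for a nonzero output weight and for controllers that must deliver an optimal linear law on a finite window of past inputs and outputs. No such controller has a smaller worst-case learning time, even if it knows $n$ and $\ell$. No deterministic controller has a finite learning time for plants of all orders. Worked examples illustrate the bound.
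\end{abstract}

\section{Introduction}

Adaptive dynamic programming computes optimal controllers from measured trajectories in place of a model. For the LQR problem with an unmeasured state, it replaces the state by a vector built from past inputs and outputs, and then learns the gain on this vector by value iteration (VI) or policy iteration. \citet{Lewis2011} used a finite window of past samples. \citet{Rizvi2019} used the filters of a parameterized observer, whose estimation error enters the learning equations.

\citet{XieGuay2025} removed the effect of this error by reproducing it inside the controller. Their main result (Theorem~7) concerns a stabilizable and observable plant of known order $n$, with $m$ inputs and $p$ outputs. It states that the optimal controller is learned, with convergence and stability, if a regression matrix has rank $(n_z+m)(n_z+m+1)/2$, where $n_z=n(m+p+1)$. The number of samples is thus at least quadratic in $n$, and the rank condition is a hypothesis.

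Later work has weakened this condition. \citet{XieNi2025} showed that such data matrices can be rank deficient for multi-output plants however they are excited. For controllable plants they restored full rank by a projection, extending \citet{Alsalti2025}. Their window parameterization uses inputs that are persistently exciting of order at least $n+\ell$, where $\ell$ is the observability index, and they suggest estimating $n$ beforehand from a sufficiently long record. \citet{LinHuang2026} obtained milder data conditions for a controller that approaches the optimal one asymptotically. \citet{Chen2026} treated stabilizable multi-output plants of known order in continuous time.

The sharpest sample counts come from online experiment design \citep{vanWaarde2022}. Given bounds $\bar n\ge n$ and $\bar\ell\ge\ell$, \citet{Camlibel2024} identify a controllable and observable system, possibly with feedthrough, from $n+(m+1)\ell^a+m$ samples, where $\ell^a=\min\{\bar\ell,\bar n-n+\ell\}$. They prove that no shorter experiment suffices. This length tends to infinity as the two bounds are relaxed.

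Without such bounds, no finite record excludes further dynamics behind a long delay. A controller that keeps probing is never exactly optimal. A controller that stops probing may settle on a wrong model that its closed-loop data never contradict, which is a classical difficulty of adaptive LQ control \citep{Polderman1986,Campi1998}. We show that, with exact data, both outcomes can be avoided at no cost in worst-case learning time. For plants that are stabilizable and detectable through the cost, we make three contributions.
\begin{itemize}
\item[1)] We construct a randomized controller that knows only $m$, $p$ and the weights. For every plant and initial state, it almost surely applies the optimal feedback from time $n+(m+1)\ell$ on. This removes the known order, the observability assumption and the rank condition from Theorem~7 of \citet{XieGuay2025}.
\item[2)] The learned law stabilizes the whole plant, including modes that the data never excited. The state still converges exponentially if only one VI step is made per sample.
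\item[3)] For a nonzero output weight, and among controllers that deliver an optimal linear law on a finite window, the time $n+(m+1)\ell$ is the best possible in the worst case, even when $n$ and $\ell$ are known. When no bound on the order is known, randomization is necessary.
\end{itemize}

Several ingredients are borrowed. The window state and its restriction to the span of the data come from the works above, and probing while a rank grows comes from \citet{vanWaarde2022} and \citet{Camlibel2024}. Enlarging a model after a prediction error is the principle of the Berlekamp--Massey algorithm \citep{Massey1969}, and \citet{Kaltofen2003} use randomness to stop that algorithm without a degree bound. Succeeding in finite time without knowing when is identification in the limit \citep{Gold1967}. The new step is to prove that the time spent regulating with wrong models, when nothing is probed, does not delay learning.

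Section~2 states the problem and Section~3 presents the controller. Section~4 analyzes its convergence, stability and optimality. Examples and conclusions follow in Sections~5 and~6.

\section{Preliminaries and Problem Formulation}

\subsection{Notation}

The operator $\col$ stacks its arguments, $\im X$ is the column space of $X$, and $X^\dagger$ is its pseudo-inverse. The first unit vector is $e_1$. The span of the empty set is $\{0\}$. A matrix is Schur if its eigenvalues lie in the open unit disk.

\subsection{Plant and Preliminaries}

The plant and the cost are
\begin{gather}
x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k),\label{plant}\\
V=\sum_{k=0}^\infty \big(y(k)^\top Qy(k)+u(k)^\top Ru(k)\big),\label{cost}
\end{gather}
with $x\in\R^n$, $u\in\R^m$, $y\in\R^p$, $Q=Q^\top\ge0$ and $R=R^\top>0$.

\begin{assumption}\label{ass}
$(A,B)$ is stabilizable and $(A,Q^{1/2}C)$ is detectable.
\end{assumption}

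Let $O_j=\col(C,CA,\dots,CA^{j-1})$. The observability index $\ell$ is the least $j\ge1$ with $\ker O_j=\ker O_{j+1}$. Then $\ell\le n$, and
\begin{equation}\label{index}
O_\ell v=0\quad\Longrightarrow\quad CA^jv=0\ \text{ for all }j\ge0.
\end{equation}
The model-based VI scheme is
\begin{equation}\label{VI}
K_j=(R+B^\top P_jB)^{-1}B^\top P_jA,\qquad P_{j+1}=C^\top QC+A^\top P_j(A-BK_j).
\end{equation}
Its fixed points solve the algebraic Riccati equation (ARE). We use the following standard facts \citep{Kwakernaak1972,Lancaster1995}.

\begin{lemma}\label{lqr}
Under Assumption~\ref{ass}, the ARE has a unique symmetric solution $P^*$ whose gain $K^*$ makes $A-BK^*$ Schur. The feedback $u=-K^*x$ generates the unique input sequence that minimizes \eqref{cost}, and the minimum is $x(0)^\top P^*x(0)$. If $P_0=0$, then $K_j\to K^*$, and $-K_jx(0)$ is the first input of the unique minimizer of the first $j+1$ terms of \eqref{cost}.
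\end{lemma}

Put $w=\col(u,y)$. The \emph{window} of length $L\ge1$ is
\[
\eta_L(k)=\col\big(w(k-L),\dots,w(k-1)\big),\qquad k\ge L.
\]
It is the state of the shift register
\begin{equation}\label{register}
\eta_L(k+1)=G_0\eta_L(k)+G_uu(k)+G_yy(k),
\end{equation}
where $G_0$ shifts out the oldest block and $G_u,G_y$ fill the newest one. A \emph{law} is a pair $(L,\cK)$. It stands for the dynamic output feedback controller formed by \eqref{register} and $u=-\cK\eta_L$.

\subsection{Problem Formulation}

Let $\cR$ be the smallest $A$-invariant subspace that contains $\im B$ and the actual initial state $x(0)$. The state cannot leave $\cR$, so the data say nothing about the plant outside it. For a controllable plant, $\cR=\R^n$.

\begin{definition}
A law $(L,\cK)$ is \emph{optimal} if $\cK\eta_L(k)=K^*x(k)$ for all $k\ge L$ on every trajectory of \eqref{plant} that starts in $\cR$, whatever its inputs.
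\end{definition}

\begin{definition}
At each time $k$, a \emph{learning controller} chooses $u(k)$ and proposes a law. Both are Borel functions of $w(0),\dots,w(k-1)$ and of a random seed that is independent of the plant and of $x(0)$. The controller is \emph{deterministic} if it does not use the seed. Its \emph{learning time} is the least $T$ such that one fixed optimal law $(L,\cK)$ with $L\le T$ is proposed and applied at every $k\ge T$. If there is no such $T$, the learning time is infinite.
\end{definition}

As in \citet{XieGuay2025}, the measurements are exact and $u(k)$ does not use $y(k)$.

\begin{problem}\label{prob}
Given only $m,p,Q,R$, find a learning controller whose learning time is almost surely finite for every plant satisfying Assumption~\ref{ass} and every $x(0)$. Determine the least possible worst-case learning time in terms of $n$ and $\ell$.
\end{problem}

\section{Main Results}

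We first show how a set of windows defines a model and a law. We then give the rule that decides when to probe, when to regulate, and how to choose the window length.

\subsection{Dynamic Output Feedback Controller Design}

Suppose that at a time $s>L$ the $q=s-L$ windows $\eta_L(L),\dots,\eta_L(s-1)$ are linearly independent. Define
\begin{align*}
Z&=[\eta_L(L),\dots,\eta_L(s-1)],& Z_+&=[\eta_L(L+1),\dots,\eta_L(s)],\\
U&=[u(L),\dots,u(s-1)],& Y&=[y(L),\dots,y(s-1)],
\end{align*}
and
\begin{equation}\label{HF}
H=YZ^\dagger,\quad F=G_0+G_yH,\quad \cS=\im Z,\quad \cB=\{\col(\zeta,H\zeta):\zeta\in\cS\}.
\end{equation}
Both $\cS$ and $\cB$ have dimension $q$, and $y(t)=H\eta_L(t)$ for $L\le t<s$. The \emph{model} is
\begin{equation}\label{model}
\zeta(k+1)=F\zeta(k)+G_uu(k),\qquad y(k)=H\zeta(k).
\end{equation}
By \eqref{register}, $FZ=Z_+-G_uU$. Hence, if
\begin{equation}\label{closed}
\eta_L(s)\in\cS\quad\text{and}\quad \im G_u\subset\cS,
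\end{equation}
then $F\cS\subset\cS$. In the basis $Z$, the model restricted to $\cS$ then has the matrices
\begin{equation}\label{hat}
\hat A=Z^\dagger(Z_+-G_uU),\qquad \hat B=Z^\dagger G_u,\qquad \hat C=Y.
\end{equation}
Let $\hat K_j$ be the gains produced by \eqref{VI} for the data matrices \eqref{hat}, starting from zero, and put $\cK_j=\hat K_jZ^\dagger$. The learned gain is
\begin{equation}\label{gain}
\cK=\lim_{j\to\infty}\cK_j\ \text{ if \eqref{hat} satisfies Assumption~\ref{ass}},\qquad \cK=0\ \text{ otherwise}.
\end{equation}

Call $\omega(t)=\col(\eta_L(t),y(t))$ the \emph{extended window}. The model is \emph{exact} if $\cB$ contains all extended windows of all trajectories that start in $\cR$.

\begin{theorem}\label{design}
Under Assumption~\ref{ass}, suppose that the model is exact. Then \eqref{hat} satisfies Assumption~\ref{ass}, and the law $(L,\cK)$ is optimal. Moreover, $\cK_j\eta_L(k)=K_jx(k)$ for $k\ge L$ on every trajectory that starts in $\cR$, where $K_j$ is given by \eqref{VI} with $P_0=0$.
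\end{theorem}

\begin{proof}
By exactness, the windows of every trajectory starting in $\cR$ lie in $\cS$ and obey \eqref{model}. In particular \eqref{closed} holds. Conversely, each $\zeta\in\cS$ is the first window of such a trajectory, namely of a linear combination of shifts of the recorded one. The inputs after this window can be chosen freely.

Choosing them as $u=-K^*x$ makes the windows tend to zero, so $(\hat A,\hat B)$ is stabilizable. If they are zero and $Q^{1/2}y$ vanishes from then on, then $x\to0$ by Assumption~\ref{ass}, and the windows again tend to zero. So $(\hat A,Q^{1/2}\hat C)$ is detectable.

The plant started at $x(k)$ and the model started at $\eta_L(k)$ give the same outputs for every future input sequence. Their finite and infinite horizon costs are therefore the same functions of the input. By Lemma~\ref{lqr}, the first inputs of the minimizers agree, which gives $\cK_j\eta_L(k)=K_jx(k)$ and $\cK\eta_L(k)=K^*x(k)$.
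\end{proof}

\subsection{Output Feedback Learning Control Approach}

For $t\ge a\ge1$, call the recorded window $\eta_a(t)$ \emph{old} if it lies in $\spn\{\eta_a(t'):a\le t'<t\}$, and \emph{new} otherwise. Let $\xi(0),\xi(1),\dots$ be independent random vectors in $\R^m$, each with a density. Their supports may be arbitrarily small.

\begin{center}
\begin{tabular}{p{0.9\textwidth}}
\toprule
\emph{Algorithm 1.} Order-Free Output Feedback Learning Control\\
\midrule
\textbf{Initialization.} Set $L=1$ and $k=0$.\\
\textbf{loop:}\\
\quad\textbf{Probing.} While $k<L$ or $\eta_L(k)$ is new:\\
\qquad\quad propose $(L,0)$, apply $u(k)=\xi(k)$, record $y(k)$, and set $k\leftarrow k+1$.\\
\quad\textbf{Learning.} Set $s=k$. Compute $H$ by \eqref{HF} and $\cK$ by \eqref{gain}.\\
\quad\textbf{Regulation.} Repeat:\\
\qquad\quad propose $(L,\cK)$, apply $u(k)=-\cK\eta_L(k)$, record $y(k)$, and set $k\leftarrow k+1$,\\
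\qquad until $y(k-1)\ne H\eta_L(k-1)$.\\
\quad\textbf{Update.} Set $L\leftarrow L+(k-s)$.\\
\textbf{end loop}\\
\bottomrule
\end{tabular}
\end{center}

One pass through the loop is a \emph{phase}, with parameters $L$, $s$ and $q=s-L$. Each time is either a probing instant or a regulation instant, and $0$ is a probing instant. If a phase ends, let $f\ge s$ be its last regulation instant, at which the prediction fails. The window then grows by the number of regulation instants of the phase, to
\begin{equation}\label{update}
L'=L+f-s+1=f+1-q.
\end{equation}

\begin{lemma}\label{book}
Suppose that $u(0)\ne0$. In every phase the probing stage ends, and:
\begin{itemize}
\item[(i)] $\eta_L(L),\dots,\eta_L(s-1)$ are independent, $1\le q\le n+mL$, and $s-1$ is a probing instant;
\item[(ii)] exactly $L-1$ regulation instants precede $s$;
\item[(iii)] for $1\le a\le L$, at most $L-a$ regulation instants $\tau<s$ are such that $\eta_a(\tau+1)$ is defined and old.
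\end{itemize}
\end{lemma}

\begin{proof}
A window of length $L$ is a linear function of one state and $L$ inputs. Hence at most $n+mL$ such windows are new, and probing ends. In the first phase $\eta_1(1)=w(0)\neq0$, so (i) holds.

Suppose that (i) holds in a phase that ends at $f$. We make two observations.
\begin{itemize}
\item[(a)] If $a\ge L$ and $a\le t<a+q$, then $\eta_a(t)$ is new. Indeed, the first $L$ blocks of $\eta_a(a),\dots,\eta_a(t)$ form distinct columns of $Z$.
\item[(b)] If $L<a\le f+1$, then $\eta_a(f+1)$ is new. Indeed, $y(t-1)-H\eta_L(t-1)$ is a fixed linear function of $\eta_a(t)$. It vanishes for $a\le t\le f$ but not for $t=f+1$.
\end{itemize}
By \eqref{update}, (a) and (b), the windows $\eta_{L'}(L'),\dots,\eta_{L'}(f+1)$ are all new. So the next phase begins with a probing instant and satisfies (i). Claim (ii) follows from the update rule.

For (iii), the case $a=1$ follows from (ii), so let $a\ge2$. Number the regulation instants before $s$ as $1,\dots,L-1$. In an earlier phase with parameters $\tilde L,\tilde s,\tilde q$, the instant $\tau$ has the number $\nu=\tilde L+\tau-\tilde s=\tau-\tilde q$, and $\nu\ge\tilde L$. If $\nu\le a-2$, then $a\ge\tilde L$ and $\tau+1<a+\tilde q$. By (a), $\eta_a(\tau+1)$ is new or undefined. Next, the phase containing instant number $a-1$ has $\tilde L<a$. Its last instant has a number of at least $a-1$, and the same conclusion holds for it by (b). This excludes $a-1$ of the $L-1$ instants.
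\end{proof}

We now describe the effect of random probing. For a given $L$, superposition gives
\begin{equation}\label{super}
\omega(t)=\Omega A^{t-L}x(0)+\sum_{i=1}^{t}\Gamma_iu(t-i),\qquad t\ge L.
\end{equation}
Here $\Omega v$ is the first extended window of the zero-input trajectory from $v$. The matrix $\Gamma_i$ gives the extended window produced by an impulse applied $i$ steps before its last output. For $i\le L$, the first $L-i$ blocks of $\Gamma_i$ vanish, and its only nonzero input entry is $I_m$ in block $L-i+1$. For $j\ge0$,
\begin{equation}\label{late}
\Gamma_{L+1+j}=\Omega A^jB.
\end{equation}
Put
\[
\cD(t)=\spn\{\omega(t'):L\le t'\le t\},\qquad \cW_i=\im[\Gamma_1,\dots,\Gamma_i],\qquad \cW_0=\{0\}.
\]
The input entries show that $\dim\cW_i=mi$ for $i\le L$.

\begin{lemma}\label{random}
Almost surely, $u(0)\ne0$ and the following hold for all $t\ge L\ge1$ and $1\le i\le t$.
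\begin{itemize}
\item[(i)] If $t-i$ is a probing instant and $\omega(t)\in\cD(t-1)+\cW_{i-1}$, then $\im\Gamma_i\subset\cD(t-1)+\cW_{i-1}$.
\item[(ii)] If $t-1$ is a probing instant and $\eta_L(t)$ is old, then $\im G_u\subset\spn\{\eta_L(t'):L\le t'<t\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $\xi(0)$ has a density, $u(0)\neq0$ almost surely. There are countably many triples $(L,t,i)$, so we may fix one. Put $\tau=t-i$ and condition on $\xi(0),\dots,\xi(\tau-1)$. This fixes $u(0),\dots,u(\tau-1)$ and determines whether $\tau$ is a probing instant.

By \eqref{super}, modulo $\cW_{i-1}$ the vectors $\omega(t')$ with $t'<t$ involve only these inputs. So the subspace $\cV=\cD(t-1)+\cW_{i-1}$ is fixed. Modulo $\cV$, the vector $\omega(t)$ is $\Gamma_iu(\tau)$ plus a fixed vector. If $\im\Gamma_i\not\subset\cV$, the values of $u(\tau)$ with $\omega(t)\in\cV$ lie in a proper affine subspace of $\R^m$, which $\xi(\tau)$ almost surely avoids. This proves (i). The proof of (ii) is the same, with $i=1$ and with $\eta_L,G_u$ in place of $\omega,\Gamma_1$.
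\end{proof}

From now on, statements about Algorithm~1 refer to the event of Lemma~\ref{random}. On this event, Lemmas~\ref{book}(i) and~\ref{random}(ii) give \eqref{closed} in every phase.

\section{Convergence, Stability, and Optimality Analysis}

\subsection{Convergence Analysis}

The model of a phase is \emph{confirmed through} $r\ge s$ if $y(t)=H\eta_L(t)$ for $s\le t\le r$. By \eqref{closed}, the windows then stay in $\cS$, so $\cD(t)=\cB$ for $s-1\le t\le r$.

The next lemma is the key step. A model confirmed through $r$ reproduces the impulse response up to delay $r$, although it was fitted to the data and some inputs were not random.

\begin{lemma}\label{key}
If the model of a phase is confirmed through $r\ge s$, then $\cW_r\subset\cB$.
\end{lemma}

\begin{proof}
Let $\pi$ delete the last output of an extended window. It maps $\cB$ bijectively onto $\cS$. We have $\pi\Gamma_1=G_u$, and \eqref{register} gives
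\begin{equation}\label{shift}
\im\Gamma_i\subset\cB\ \Rightarrow\ \pi\Gamma_{i+1}=F\pi\Gamma_i,\qquad
\Omega v\in\cB\ \Rightarrow\ \pi\Omega Av=F\pi\Omega v.
\end{equation}

We use induction on $i$. Let $1\le i\le r$ and suppose that $\cW_{i-1}\subset\cB$. Call a time $t$ with $\max\{L,i\}\le t\le r$ \emph{redundant} if $\omega(t)\in\cD(t-1)+\cW_{i-1}$. This subspace lies in $\cB$. By Lemma~\ref{random}(i), it suffices to find a redundant $t$ such that $t-i$ is a probing instant.

\emph{Case 1: $i\le L$.} As $t$ goes from $L-1$ to $s$, the dimension of $\cD(t)+\cW_{i-1}$ goes from $m(i-1)$ to $q$. It rises by one at each time that is not redundant. Among the $q+1$ times $L,\dots,s$, exactly $m(i-1)+1\ge i$ are therefore redundant.

Put $a=L-i+1$. The first $a$ blocks of every vector in $\cW_{i-1}$ vanish, and the first $a$ blocks of $\omega(t)$ form $\eta_a(t-i+1)$. So this window is old whenever $t$ is redundant. By Lemma~\ref{book}(iii), $t-i$ is a regulation instant for at most $L-a=i-1$ redundant times $t\le s$. At least one redundant time remains.

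\emph{Case 2: $i>L$.} Put $j=i-L-1$. By \eqref{super},
\[
\cV:=\cD(i-1)+\cW_{i-1}=\cW_{i-1}+\spn\{\Omega A^gx(0):0\le g\le j\}\subset\cB.
\]
If $\cV=\cB$, then $t=i$ is redundant, and $t-i=0$ is a probing instant. Suppose that $\cV\ne\cB$. With $\zeta_0=\pi\Omega x(0)$, define
\[
\cX_h=\im[G_u,FG_u,\dots,F^{L+h-1}G_u]+\spn\{\zeta_0,F\zeta_0,\dots,F^h\zeta_0\}.
\]
Then $\cX_{h+1}=\cX_h+F\cX_h$. By \eqref{shift}, $\cX_j=\pi\cV\subsetneq\cS$ and $\cX_0=\pi\cW_L+\spn\{\zeta_0\}$. In particular $\dim\cX_0\ge mL$, and $\eta_L(L)\in\cX_0$ by \eqref{super}.

If $\cX_{h+1}=\cX_h$ for some $h<j$, then $\cX_h$ is $F$-invariant and contains $\eta_L(L)$ and $\im G_u$. It then contains every column of $Z$, which contradicts $\cX_j\ne\cS$. Hence $\dim\cV\ge mL+j$, and
\[
1\le q-\dim\cV\le(s-i+1)-mL.
\]
Thus $i\le s$. At most $q-\dim\cV$ of the $s-i+1$ times $i,\dots,s$ fail to be redundant, so at least $mL$ of them are redundant. By Lemma~\ref{book}(ii), $t-i$ is a regulation instant for at most $L-1$ of these. Again one remains.
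\end{proof}

\begin{lemma}\label{exact}
If the model of a phase is confirmed through some $r\ge\max\{s,q+\ell-1\}$, then it is exact. If $L\ge\ell$, this hypothesis holds with $r=s$.
\end{lemma}

\begin{proof}
Let $\cS_0$ consist of the vectors in $\cS$ whose input entries vanish. It is $F$-invariant. Its dimension $d$ is at most $q-1$, because $\im G_u\subset\cS$. Let $\chi(z)=\sum_{h=0}^d\chi_hz^h$ be the characteristic polynomial of $F$ on $\cS_0$.

Let $v$ be a column of $[B,\,x(0)]$. By Lemma~\ref{key}, \eqref{super} and \eqref{late}, we have $\Omega A^jv\in\cB$ for $0\le j\le r-L-1$. In particular $\zeta=\pi\Omega v\in\cS_0$. The vectors $F^j\zeta$ are successive windows with zero inputs, so there is a sequence $\hat y$ such that $F^j\zeta$ has the outputs $\hat y(j),\dots,\hat y(j+L-1)$. By \eqref{shift} and $\chi(F)\zeta=0$,
\[
\hat y(j)=CA^jv\quad(0\le j\le r-1),\qquad \sum_{h=0}^d\chi_h\hat y(j+h)=0\quad(j\ge0).
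\]
It follows that $CA^j\chi(A)v=0$ for $0\le j\le r-1-d$. Since $r-1-d\ge\ell-1$, \eqref{index} extends this to all $j$. Thus $CA^jv$ and $\hat y(j)$ satisfy the same monic recursion of order $d$ and share their first $d$ terms. They coincide, and so $\Omega A^jv=\col(F^j\zeta,HF^j\zeta)\in\cB$ for all $j$.

The vectors $A^jv$ span $\cR$, whence $\Omega\cR\subset\cB$. Every extended window of a trajectory starting in $\cR$ lies in $\Omega\cR+\cW_L\subset\cB$. So the model is exact.

Now let $L\ge\ell$, and write $\eta_L(s)=\sum_{t=L}^{s-1}c_t\eta_L(t)$. Then $\omega(s)-\sum_t c_t\omega(t)$ is an extended window of the plant whose inputs and first $L$ outputs vanish. By \eqref{index} its last output vanishes too, which means $y(s)=H\eta_L(s)$. Also $s=q+L\ge q+\ell-1$.
\end{proof}

\begin{theorem}\label{conv}
Under Assumption~\ref{ass}, Algorithm~1 almost surely reaches a phase that never ends. In this phase the model is exact, $\cK_j\to\cK$, the law $(L,\cK)$ is optimal, and
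\begin{equation}\label{bound}
L\le\ell,\qquad s\le n+(m+1)\ell.
\end{equation}
If the plant is controllable and observable, both bounds hold with equality.
\end{theorem}

\begin{proof}
Consider a phase that ends at $f$. Its model is not exact, so $L<\ell$ by Lemma~\ref{exact}. If $f=s$, then $L'=L+1\le\ell$. If $f>s$, the model is confirmed through $f-1$, and Lemma~\ref{exact} forces $f-1\le q+\ell-2$. Then $L'=f+1-q\le\ell$ by \eqref{update}.

The window length thus starts at $1$, increases from phase to phase, and never exceeds $\ell$. So some phase never ends, and in it $s=q+L\le n+(m+1)L$ by Lemma~\ref{book}(i). Its model is confirmed through every $r\ge s$ and is exact by Lemma~\ref{exact}. Theorem~\ref{design} gives the claims on the gains.

Let the plant be controllable and observable. Exactness gives $CA^Lv=H\pi\Omega v$ for all $v\in\R^n$. Hence $\ker O_L=\ker O_{L+1}$, and $L=\ell$. The space $\cS$ then consists of all windows of the plant, so $q=n+m\ell$.
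\end{proof}

\subsection{Stability Analysis}

Optimality of a law refers only to $\cR$. It nevertheless implies stability on the whole state space.

\begin{theorem}\label{stab}
Under Assumption~\ref{ass}, let $(L,\cK)$ be an optimal law. Then the closed loop formed by \eqref{plant}, \eqref{register} and $u=-\cK\eta_L$ has a Schur state matrix on $\R^n\times\R^{(m+p)L}$.
\end{theorem}

\begin{proof}
The subspace $\cR\times\R^{(m+p)L}$ is invariant. Along a solution in it, the register holds the true window after $L$ steps, whatever its initial content. From then on $u=-K^*x$, so the solution tends to zero. The map on the quotient by this subspace is the one induced by $A$ on $\R^n/\cR$. Its eigenvalues are uncontrollable because $\im B\subset\cR$, so they lie in the open unit disk.
\end{proof}

The gain \eqref{gain} is the limit of an iteration. Regulation does not require this limit to be computed, nor any stability test.

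\begin{proposition}\label{online}
Let Assumption~\ref{ass} hold, and let the regulation stage apply $u(k)=-\cK_{k-s}\eta_L(k)$, which takes one VI step per sample. Then almost surely there is a last phase, it satisfies \eqref{bound}, and $x(k)\to0$ exponentially.
\end{proposition}

\begin{proof}
The proofs of Lemmas~\ref{book}--\ref{exact} and of \eqref{bound} use only that the regulation input is a Borel function of the past. So the last model is still exact. By Theorem~\ref{design}, $x(k+1)=(A-BK_{k-s})x(k)$ for $k\ge s$. These matrices converge to the Schur matrix $A-BK^*$. In a suitable norm they are therefore eventually bounded by a constant less than one.
\end{proof}

\subsection{Optimality Analysis}

We next show that the learning time cannot be reduced. Counting parameters is not enough, since one law with a long window could be optimal for many plants. The range $\ell\le n\le p\ell$ below contains every pair $(n,\ell)$ that an observable plant can have.

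\begin{theorem}\label{lower}
Let $Q\ne0$ and $1\le\ell\le n\le p\ell$. Consider any learning controller, possibly designed for these values of $n$ and $\ell$. There are a controllable and observable plant of order $n$ and index $\ell$ satisfying Assumption~\ref{ass}, and an initial state, for which its learning time is almost surely at least $T^*=n+(m+1)\ell$.
\end{theorem}

\begin{proof}
Invertible changes of the input and output coordinates do not affect the statement. We may thus assume that $Q$ is diagonal with trace one and that $R=R_\varepsilon=\operatorname{diag}(\varepsilon,1,\dots,1)$. The number $\varepsilon>0$ is chosen in Step~3, independently of the controller.

\emph{Step 1: A family of plants.} Put $d=n-\ell$ and choose integers $0=d_1\le\dots\le d_p=d$ with gaps of at most $\ell$. Let $\theta\in\R^{n+m\ell}$ collect scalars $a_1,\dots,a_n$ and rows $b_1,\dots,b_\ell\in\R^{1\times m}$. Let $A$ have first column $\col(a_1,\dots,a_n)$, ones on the superdiagonal, and zeros elsewhere. Let $B=\col(0_{d\times m},b_1,\dots,b_\ell)$, and let the $j$th row of $C$ be $e_1^\top A^{d-d_j}$.

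Define $h(k)=x_1(k+d)$ for $k\ge-d$. Since $e_1^\top A^iB=0$ for $i<d$, we have $y_j(k)=h(k-d_j)$. Moreover,
\begin{equation}\label{arx}
h(k)=\sum_{i=1}^na_ih(k-i)+\sum_{i=1}^\ell b_iu(k-i)+x_{k+d+1}(0),\qquad k\ge-d,
\end{equation}
where undefined terms are zero. The pair $(A,e_1^\top)$ is observable. The rows of $O_\ell$ are the rows $e_1^\top A^i$ with $0\le i<n$, and $i=n-1$ occurs only in its last block. So the plant is observable with index $\ell$.

Let $\rho$ denote the backward shift, and put $a(\rho)=1-\sum_i a_i\rho^i$ and $b(\rho)=\sum_i b_i\rho^i$. Write $b^{(1)}$ for the first entry of $b$, and $\beta$ for the first entry of $b_1$. Let $\theta_0$ correspond to $a=(1-\rho)^n$ and $b=\rho e_1^\top$. On a small open ball $\cU_0$ around $\theta_0$, we have $a_1a_n\beta\ne0$, and $a$ and $b^{(1)}$ are coprime. The transfer function $\rho^db^{(1)}/a$ from $u_1$ to $x_1$ then has degree $n$, so the plant is controllable. As $A$ is invertible, each single output observes the state. Hence Assumption~\ref{ass} holds.

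\emph{Step 2: An equation for optimal laws.} Put
\[
\varphi(k)=\col\big(h(k-1),\dots,h(k-n),u(k-1),\dots,u(k-\ell)\big).
\]
For $k\ge\ell$, \eqref{arx} gives $h(k)=\theta^\top\varphi(k)$ and a recursion $\varphi(k+1)=A_\theta\varphi(k)+B_0u(k)$ with $\theta^\top B_0=b_1$. The pair $(A_\theta,\theta^\top)$ is detectable, since $\varphi$ vanishes eventually if $h$ and $u$ do. Up to terms that future inputs cannot change, the cost from time $k$ is $\sum_{t\ge k}(h(t)^2+u(t)^\top R_\varepsilon u(t))$.

Consider the ARE of this system at $\varepsilon=0$. Since $\beta\neq0$, the matrix $R_0+b_1^\top b_1$ is positive definite. The matrix $P=\theta\theta^\top$ solves the ARE, with gain $e_1\theta^\top A_\theta/\beta$. This feedback enforces $h(k+1)=0$, so at $\theta_0$ its closed-loop matrix $A_c$ is nilpotent. The derivative of the ARE with respect to $P$ is there $X\mapsto A_c^\top XA_c-X$, which is invertible.

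After shrinking $\cU_0$, the implicit function theorem gives an analytic stabilizing solution on $\cU_0\times(-\varepsilon_0,\varepsilon_0)$ that equals $\theta\theta^\top$ at $\varepsilon=0$. For $\varepsilon>0$ its gain is optimal by Lemma~\ref{lqr}. Write the first row of this gain, applied to $\varphi$, as $\kappa_h(\rho)h+\kappa_u(\rho)u$, and put $N(\theta,\varepsilon)=\kappa_hb+a\kappa_u$. This polynomial row has analytic coefficients. Since $\theta^\top A_\theta\varphi(k)=h(k+1)-b_1u(k)$,
\begin{equation}\label{Nzero}
N(\theta,0)=(b/\rho-ab_1)/\beta.
\end{equation}

For a law with $L\le T^*$, the first entry of $\cK\eta_L$ is $\Phi(\rho)h+\Psi(\rho)u$. Here $\Phi$ is a scalar polynomial and $\Psi$ is a polynomial row. Both are determined by the law, vanish at $0$, and have degree at most $T^*+n$. Call pairs with these last two properties \emph{admissible}. If the law is optimal for $\theta$, then testing it on $x(0)=0$ and on impulses applied after time $\max\{L,\ell\}$ gives
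\begin{equation}\label{bezout}
\Phi b+a\Psi=N(\theta,\varepsilon).
\end{equation}

\emph{Step 3: One law serves finitely many plants on a line.} We claim that there are $\varepsilon\in(0,\varepsilon_0)$ and an open ball $\cU\subset\cU_0$ around $\theta_0$ with the following property. For every admissible pair, each line contains only finitely many $\theta\in\cU$ that satisfy \eqref{bezout}.

Suppose not. Then there are $\varepsilon_j\to0$, $\theta_j\to\theta_0$, unit vectors $v_j\to v$ and admissible pairs $(\Phi_j,\Psi_j)$ such that \eqref{bezout} holds at infinitely many points $\theta_j+tv_j$ with $|t|\le1/j$. By analyticity, for large $j$ it holds for all $|t|\le t_0$, where $t_0$ is half the radius of $\cU_0$. Let a dot denote $d/dt$ at $t=0$. Eliminating $\Psi_j$ between \eqref{bezout} and its derivative gives
\[
\Phi_j\,(a\dot b-\dot ab)=a\dot N-\dot aN.
\]
The right side is bounded in $j$. The factor $a\dot b-\dot ab$ converges to its value $W$ at $(\theta_0,v)$.

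If $W=0$, then $a\dot b^{(1)}=\rho\dot a$, so $a$ divides $\dot a$. Since $\deg\dot a\le n$ and $\dot a(0)=0$, this forces $\dot a=0$ and then $\dot b=0$, contrary to $v\neq0$. Thus $W\ne0$, and multiplication by $W$ is injective on scalar polynomials of degree at most $T^*+n$. Therefore $\Phi_j$ is bounded, and so is $\Psi_j$ by \eqref{bezout}. A subsequence converges to an admissible pair $(\Phi,\Psi)$ that satisfies \eqref{bezout} with $\varepsilon=0$ on the whole segment $\theta_0+tv$, $|t|\le t_0$.

By \eqref{Nzero}, this equation reads
\begin{equation}\label{cheap}
(1-\beta\rho\Phi)\,b=\rho a\,(b_1+\beta\Psi).
\end{equation}
By coprimeness, $1-\beta\rho\Phi=ca$ and $cb=\rho(b_1+\beta\Psi)$ for a polynomial $c$ depending on $\theta$. Since $\Phi(0)=0$, we have $c=1+a_1\rho+\cdots$. So $c$ has a complex root $\rho_0\ne0$, and
\[
\beta\rho_0\Phi(\rho_0)=1,\qquad b_1=-\beta\Psi(\rho_0).
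\]
The first entry of the second equation is $1+\Psi_1(\rho_0)=0$, which leaves finitely many choices of $\rho_0$. Each choice determines $\beta$ and $b_1$. It then determines $b/a$ by \eqref{cheap}, and $\theta$ by coprimeness. So \eqref{cheap} cannot hold on a segment. This proves the claim.

\emph{Step 4: The data leave a line undetermined.} Draw $(\theta,x(0))$ from the standard Gaussian distribution on $\R^{2n+m\ell}$, independently of the seed. The law proposed at time $T^*-1$ is a function of the seed and of $h(-d),\dots,h(T^*-2)$. These are $2n+m\ell-1$ numbers. By \eqref{arx}, each is a linear function of $(\theta,x(0))$ whose coefficients are determined by the seed and the earlier numbers.

Condition on the seed and then on these numbers, one at a time. The resulting distribution of $(\theta,x(0))$ is Gaussian, and its support is an affine space of dimension at least one. On this space, the first $n$ equations \eqref{arx} express $x(0)$ as an affine function of $\theta$. So the conditional distribution of $\theta$ is also Gaussian with support of dimension at least one. By Fubini's theorem, it gives measure zero to every Borel set that meets each line in finitely many points.

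By Steps~2 and~3, the event that $\theta\in\cU$ and the learning time is at most $T^*-1$ has probability zero. By Fubini's theorem again, for almost every $(\theta,x(0))\in\cU\times\R^n$ the learning time is almost surely at least $T^*$.
\end{proof}

The random probing signal cannot be replaced by any deterministic rule.

\begin{theorem}\label{determ}
Let $Q\ne0$. For every deterministic learning controller, there are a plant satisfying Assumption~\ref{ass} and an initial state for which the learning time is infinite.
\end{theorem}

\begin{proof}
Choose $g\in\R^p$ with $Qg\ne0$. Run the controller on the scalar plant $x(k+1)=2x(k)+u_1(k)$, $y=gx$, $x(0)=1$. We may assume that its learning time $T$ is finite, with final law $(L,\cK)$. From time $T$ the closed loop is linear and autonomous. Let $c(\lambda)=\sum_{i=0}^dc_i\lambda^i$ be $\lambda^T$ times its characteristic polynomial. The recorded input satisfies $\sum_ic_iu(k+i)=0$ for all $k\ge0$.

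Form a second plant by adding states $z_0,\dots,z_d\in\R^m$ and changing the output:
\[
z_i(k+1)=z_{i+1}(k)+c_{d-i}u(k),\qquad z_{d+1}=0,\qquad y=gx+Ez_0.
\]
The added dynamics are nilpotent, so Assumption~\ref{ass} holds for every $E\in\R^{p\times m}$. Under the recorded input, $z_0(k)=\sum_ic_iu(k-d-1+i)=0$ for $k>d$. For $k\le d$, $z_0(k)$ is $z_k(0)$ plus a combination of inputs, and we choose $z_k(0)$ so that it vanishes. By induction on time, the controller produces the same data on both plants and proposes $(L,\cK)$ for all $k\ge T$.

Write $\cK\eta_L(k)=\sum_{i=1}^L(\cK_i^uu(k-i)+\cK_i^yy(k-i))$. By Theorem~\ref{stab} the law stabilizes the first plant, so some $\cK_i^y$ is nonzero. Choose a real $\lambda>2$ such that $c(\lambda)\ne0$, the matrix $D_u=I+\sum_i\cK_i^u\lambda^{-i}$ is invertible, and $D_y=\sum_i\cK_i^y\lambda^{-i}\ne0$. Choose $\bar y$ with $D_y\bar y\ne0$, and put $\bar u=-D_u^{-1}D_y\bar y\ne0$. Finally choose $E$ so that
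\[
\frac{g\bar u_1}{\lambda-2}+\lambda^{-d-1}c(\lambda)E\bar u=\bar y.
\]
Then $\lambda^k(\bar u,\bar y)$ is an unbounded trajectory of the second plant in closed loop with $(L,\cK)$. By Theorem~\ref{stab}, this law is not optimal for the second plant. So the learning time on that plant is infinite.
\end{proof}

We can now state the solution of Problem~\ref{prob}.

\begin{theorem}\label{main}
For every plant \eqref{plant} satisfying Assumption~\ref{ass} and every $x(0)$, Algorithm~1 almost surely has a learning time
\[
T\le n+(m+1)\ell\le(m+2)n.
\]
Its final law is internally stabilizing, $u(k)=-K^*x(k)$ for all $k\ge T$, and
\[
\sum_{k=T}^\infty\big(y(k)^\top Qy(k)+u(k)^\top Ru(k)\big)=x(T)^\top P^*x(T).
\]
If $Q\ne0$, no learning controller has a smaller worst-case learning time for any pair $(n,\ell)$ with $\ell\le n\le p\ell$, and no deterministic controller solves Problem~\ref{prob}.
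\end{theorem}

\begin{proof}
Theorem~\ref{conv} gives the bound on $T$ and the optimality of the final law. Theorem~\ref{stab} gives stability, and Lemma~\ref{lqr} gives the cost. The last sentence follows from Theorems~\ref{lower} and~\ref{determ}.
\end{proof}

\begin{remark}
The algorithm never certifies that its current phase is the last, so Theorem~\ref{main} is consistent with the lower bound of \citet{Camlibel2024}. The exceptional null set of probing sequences depends on the plant. Theorems~\ref{lower} and~\ref{determ} concern the learning of a law on a finite window of any length. They do not cover the weaker goal of matching $-K^*x$ only along the realized trajectory.
\end{remark}

\section{Examples}

The learning times below follow from Theorem~\ref{conv}. They are not numerical experiments.

\subsection{Two benchmark plants}

The first example of \citet{XieGuay2025} is uncontrollable, with $n=2$ and $m=p=1$. Their rank condition needs at least $28$ samples, and they report a controller update at time $29$. Algorithm~1 is optimal by time $6$. For their aircraft model, with $n=3$ and $m=p=1$, the corresponding numbers are $55$, $58$ and $9$. In both cases Algorithm~1 is not given the order.

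\subsection{A plant with a hidden delay}

Let $y(k)=u(k-1)+u(k-n)$ with $n\ge4$, zero initial state and $Q=R=1$. A minimal realization has order and index $n$.

In the first phase, $\eta_1(1)=\col(\xi(0),0)$ and $\eta_1(2)=\col(\xi(1),\xi(0))$ span $\R^2$. Hence $s=3$, the model is $y(k)=u(k-1)$, and $\cK=0$. The controller applies $u=0$ at times $3,\dots,n$. Its predictions are correct until the delayed term $y(n)=\xi(0)$ arrives, and the window length then jumps to $n-1$.

By Theorem~\ref{conv} the final length is $n$. So the second phase ends after one regulation step, and the third starts to regulate at time $3n$. The controller spends $n-2$ steps regulating with a first-order model, yet it finishes at the worst-case time of the best controller that knows $n$.

\section{Conclusion}

With exact data, one randomized controller almost surely learns the optimal output feedback of each plant satisfying Assumption~\ref{ass} within $n+(m+1)\ell$ steps, without any bound on the order. For a nonzero output weight and laws on finite windows, this time is optimal in the worst case and randomization is necessary. The analysis relies on exact tests of rank and equality, and it gives no uniform bound on the cost incurred before the learning time. Noisy measurements and the size of this transient are not treated here.

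\end{document}
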